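# Spatial prediction via the kernel method with bandwidths adapted to the sampling locations: exact rates and a threshold at $d$ bandwidths

Claude

*Autonomous unpublished manuscript*

We study the kernel predictor of a stationary process in $\mathbb R^d$, $d\ge2$, observed without error at $n$ independent locations whose density is positive and Lipschitz at the target. The bandwidth may depend on the locations, but not on the observed values. We prove that this freedom can change the order of the mean-squared prediction error. For an isotropic, twice differentiable process and a kernel such as Epanechnikov's, one bandwidth per coordinate, selected without knowing the covariance, reduces the error from $n^{-4/(d+2)}$ to $n^{-4/d}$. No average with nonnegative weights has a better order. For $d\ge3$, no Lipschitz family of bandwidth matrices with bounded eccentricity and fewer than $d$ parameters improves on $n^{-4/(d+2)}$. In the plane, the best single bandwidth gives the order $1/(n\log^2n)$, and we find the constant and the limit law. With the uniform kernel it gives $n^{-1}\exp\{-(2+o(1))\sqrt{\log n}\}$. For Matérn processes of smoothness below 2, the coordinatewise selector has the same order of error as kriging with the true covariance.

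**Keywords:** kernel method; local bandwidth; kriging; random design; Poisson process.

**AMS Subject Classification:** 62G05; 62M30; 60G55.

## 1. Introduction

Kriging gives the best linear prediction of a spatial process, provided that its covariance is known (e.g. [4]). A kernel-weighted average of the observations needs no covariance model, and it has long been considered as an alternative [19]. Its accuracy depends on the choice of a bandwidth $h$.

Menezes, Ferreira and García-Soidán [8] expanded the mean-squared error of this predictor under a random design. Their first term has order $n^{-1}h^{2-d}$, which is free of $h$ in the plane, and their formula for the optimal bandwidth degenerates there. They then proposed a local bandwidth, obtained by simulating a fitted model at the locations actually sampled. It gave the best results in all their experiments.

Such a bandwidth depends on the particular configuration of locations around the target, so an expansion for fixed $h$ cannot describe it. Two questions arise. How much can be gained by adapting the bandwidth to the locations? Can the gain bring the kernel method to the accuracy of kriging?

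In regression and density estimation, local bandwidths and bandwidth matrices usually improve only constants (e.g. [9, 17]). Better orders are possible at some points, with bandwidths that depend on the unknown function [12, 15]. For exact observations of a smooth process the main source of error is different: the weighted centroid of the locations misses the target.

The known remedies change the estimator. They include local polynomial fitting [5, 14], reweighting [6], Delaunay interpolation [11], and the mass recentring of Mammen and Marron [7], which is the closest to our approach. The idea of moving the centroid onto the target comes from these works, and $n^{-4/d}$ is the natural order for such methods. We show that the bandwidths alone can do the same job, and we determine how many are needed:

* With one bandwidth per coordinate, the centroid can be placed exactly on the target, with high probability, by a window whose size is of the order of the spacing of the data (Theorem 3.4). The resulting predictor has the order of kriging for Matérn smoothness below 2 (Corollary 4.1).
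* With fewer than $d$ parameters and $d\ge3$, the order of the error does not improve at all (Theorem 3.5).
* In the plane, a single bandwidth gains a factor of order $\log^2n$ for the usual continuous kernels (Theorem 3.6). For the uniform kernel it gains more than any power of $\log n$ (Theorem 3.7).

The last two items concern differentiable isotropic processes and radial kernels, as specified below. We know of no earlier results of these kinds for the kernel predictor.

The hypotheses are listed in Section 2, and the theorems are proved in Section 3. Section 4 compares the predictors with kriging and with each other. The estimates for Poisson processes used in the proofs are established in Appendix A.

## 2. Hypotheses

The dimension $d\ge2$ and the target $x$ are fixed. The letters $A$ and $c$ denote positive constants that may change from line to line. We begin with the process.

**(H1)** $Z$ is second-order stationary on $\mathbb R^d$, with covariance $C(y)=\int e^{i\omega\cdot y}F(d\omega)$.

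Its smoothness is measured by
$$\Psi(r)=\int\min(1,r|\omega|)^4\,F(d\omega).$$

**(H2)** $C$ is isotropic and, for some $\beta\in(1,2]$, $\Psi(r)\asymp r^{2\beta}$ for $0<r\le1$.

Condition H2 holds with $\beta=2$ for every nonconstant isotropic process that is twice differentiable in mean square. It holds with $\beta=\nu$ for Matérn processes of smoothness $\nu\in(1,2)$. Under H2 we write $\gamma=\int\omega_1^2F(d\omega)$ for the variance of a partial derivative of $Z$.

The design is random.

**(H3)** $X_1,\dots,X_n$ are independent, independent of $Z$, and have a density $f$ with $f(x)>0$ and $|f(y)-f(x)|\le A|y-x|$ for $y$ near $x$.

The kernel $K$ is a density supported in the closed unit ball. Each theorem uses one of the following conditions.

**(H4)** $K$ is Lipschitz and even in each coordinate, and $K(0)>0$.

**(H5)** $K(u)=k(|u|^2)$ for $|u|\le1$, where $k$ is real analytic in a neighbourhood of $[0,1]$, $k>0$ on $[0,1)$ and $k(1)=0$.

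**(H6)** $K$ is uniform on the unit ball.

Condition H5 implies H4, and it covers the Epanechnikov, biweight and triweight kernels.

## 3. Main results

For an invertible bandwidth matrix $H$, the kernel predictor is
$$\hat Z(x;H)=\sum_{i=1}^n w_iZ(X_i),\qquad w_i=\frac{K(H^{-1}(X_i-x))}{\sum_jK(H^{-1}(X_j-x))}.\tag{1}$$
We call $H$ *admissible* if the denominator is positive. Infima over bandwidths range over admissible ones. When a prescribed bandwidth is not admissible, or a selector is undefined, we predict by the nearest observation.

For nonnegative weights $w$ that sum to one and depend only on the locations, the conditional mean-squared prediction error and the offset of the centroid are
$$R(w)=\int\Big|1-\sum_jw_je^{i\omega\cdot(X_j-x)}\Big|^2F(d\omega),\qquad b(w)=\sum_jw_j(X_j-x).\tag{2}$$
Note that $R(w)\le4C(0)$. For the weights in (1) we write $R(H)$ and $b(H)$. An admissible $H$ is *balanced* if $b(H)=0$.

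A *family with $p$ parameters* is a set $\{hB(\theta):h>0,\ \theta\in[0,1]^{p-1}\}$, where $B$ is a Lipschitz map into the invertible matrices, normalized so that $\|B(\theta)\|\le1$. The predictor of [8] has $p=1$ and $B=I$.

Put $\delta=(nf(x))^{-1/d}$ and $\varphi(u)=K(u)u$. Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^d$, with law $P_0$. We write $b_\Pi(H)$ for the offset when the locations are the points of $\Pi$ and the target is $0$.

### 3.1. Preliminary estimates

**Lemma 3.1:** *Assume H1.*

1. *If $w$ is supported within distance $r$ of $x$ and $b(w)=0$, then $R(w)\le4\Psi(r)$.*
2. *If $C$ is isotropic and $w$ gives mass at least $1/2$ to locations at distance at least $r$ from $x$, then $R(w)\ge c\Psi(r)$, where $c$ depends only on $d$.*
3. *Under H2, $0<\gamma<\infty$. If $w$ is supported within distance $r\le1$ of $x$, then $|\sqrt{R(w)}-\sqrt\gamma\,|b(w)||\le Ar^\beta$.*

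**Proof:** In part 1, the modulus in (2) is at most $\min(2,r^2|\omega|^2/2)$.

For part 2, bound that modulus below by $\sum_jw_j\{1-\cos(\omega\cdot(X_j-x))\}$. As $d\ge2$, the average of $1-\cos(\omega\cdot y)$ over the directions of $\omega$ is at least $c\min(1,|\omega||y|)^2$. Now apply Jensen's inequality on each sphere.

For part 3, splitting the frequencies into dyadic shells gives
$$\int\min\{(r|\omega|)^4,(r|\omega|)^2\}F(d\omega)\le\Psi(r)+\sum_{j\ge0}4^{j+1}\Psi(2^{-j}r)\le Ar^{2\beta}.$$
Hence $\gamma<\infty$, and $\gamma>0$ because $\Psi>0$. The claim follows from Minkowski's inequality, since $|e^{it}-1-it|\le2\min(t^2,|t|)$ and $\int(\omega\cdot b)^2F(d\omega)=\gamma|b|^2$. □

**Lemma 3.2:** *Assume H3 and let $r$ be small enough. For every event $\mathcal S$ determined by the points $(X_i-x)/\delta$ that lie in the ball of radius $r/\delta$,*
$$|P(\mathcal S)-P_0(\mathcal S)|\le\chi\,P_0(\mathcal S)^{1/2},\qquad\chi^2=\exp(Anr^{d+2})-1.\tag{3}$$

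**Proof:** Let $V$ be the ball of radius $r$ about $x$, $f_0=f(x)$ and $v=\int_Vf$. The law of the locations in $V$ has a density $\mathcal D$ with respect to the Poisson law of intensity $nf_0$. At a configuration $y_1,\dots,y_m$ with $m\le n$,
$$\mathcal D=e^{nf_0|V|}\frac{n!\,(1-v)^{n-m}}{(n-m)!\,n^m}\prod_i\frac{f(y_i)}{f_0}\le e^{nf_0|V|-nv}\prod_i\frac{f(y_i)}{(1-v)f_0}.$$
The Poisson generating functional yields
$$\log E_0\mathcal D^2\le n\int_V\frac{(f-f_0)^2}{f_0}+n\{(1-v)^{-2}-1\}\int_V\frac{f^2}{f_0}\le An(r^{d+2}+r^{2d}).$$
Since $2d\ge d+2$, the Cauchy–Schwarz inequality gives (3). □

**Lemma 3.3:** *Assume H1–H3 and either H4 or H6, and fix a family. Let $h_n\to0$ be deterministic, with $nh_n^d$ growing at least as a power of $n$.*

1. *For each $\theta$, $E[R(h_nB(\theta))^2]\le A(n^{-1}h_n^{2-d}+h_n^{2\beta})^2$.*
2. *Outside an event of probability $A\exp(-cnh_n^d)$, one has $R(hB(\theta))\ge ch_n^{2\beta}$ for all $h\ge h_n$ and all $\theta$.*

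*Both statements hold for large $n$, with constants independent of the sequence $h_n$.*

**Proof:** For $H=h_nB(\theta)$ and $u_i=H^{-1}(X_i-x)$ we have $b(H)=H\sum\varphi(u_i)/\sum K(u_i)$. As $\varphi$ is odd, $\sum\varphi(u_i)$ has mean $O(nh_n^{d+1})$. Its fourth central moment is $O((nh_n^d)^2)$. The denominator exceeds $cnh_n^d$ outside an event of probability $\exp(-cnh_n^d)$, on which we use $R\le4C(0)$. Part 1 follows from Lemma 3.1(3).

Let $N(r)$ count the locations within distance $r$ of $x$. For small $c_1$, every location within distance $c_1h_n$ has kernel value at least $K(0)/2$, for all $h\ge h_n$ and all $\theta$. The total weight within distance $c_2h_n$ is thus at most $AN(c_2h_n)/N(c_1h_n)$. For small $c_2$, Chernoff's bound makes this less than $1/2$ outside an event of the stated probability. Lemma 3.1(2) gives part 2. □

When $d=2$ and also $h_n^{2\beta}=o(1/n)$, the central limit theorem for $b(h_nI)$ and the moment bound above give
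$$E\,R(h_nI)\sim\frac{\gamma J_0}{nf(x)},\qquad J_0=\int|u|^2K(u)^2du.\tag{4}$$
This is the first term of the expansion in [8].

### 3.2. One bandwidth per coordinate

For $\kappa>1$, consider the matrices $\mathrm{diag}(h_1,\dots,h_d)$ with positive entries and $\max h_j\le\kappa\min h_j$. Let $\hat H_\kappa$ be a measurable choice of a balanced matrix of this form, with norm at most twice the infimum of the norms of all such matrices. This selector uses only the locations.

**Theorem 3.4:** *Assume H1, H3 and H4. There are positive constants $\kappa_0,A_0,c_0$, depending only on $d$ and $K$, and an integer $n_0$ that does not depend on $C$, with the following properties.*

1. *For every $\kappa>1$, $R(\hat H_\kappa)=O_P(\Psi(\delta))$.*
2. *For $\kappa\ge\kappa_0$ and $n\ge n_0$,*
$$E\,R(\hat H_\kappa)\le A_0\{\Psi(\delta)+\delta^5C(0)\}.$$
3. *If $C$ is isotropic and $n\ge n_0$, then $E\inf_wR(w)\ge c_0\Psi(\delta)$, where the infimum is over all nonnegative weights with sum one.*

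**Proof:** We show in Appendix A.2 that for every $\kappa>1$ there is $\alpha>0$ such that
$$P_0(\text{no balanced matrix of the above form has norm}\le\rho)\le A\rho^{-\alpha},\qquad\rho\ge1,\tag{5}$$
and that $\alpha$ can be made arbitrarily large by increasing $\kappa$.

Let $\rho_*\delta$ be the infimum of the norms of the balanced matrices for the sample. Take $r=n^{-1/(d+1)}$ in Lemma 3.2, so that $\chi\to0$. For large $n$,
$$P(\rho_*>\rho)\le A\rho^{-\alpha/2},\qquad1\le\rho\le r/\delta.$$
When $\rho_*$ is finite, Lemma 3.1(1) gives $R(\hat H_\kappa)\le4\max(1,2\rho_*)^4\Psi(\delta)$. This proves part 1.

For part 2, choose $\kappa_0$ so that $\alpha=12(d+1)$ is allowed. Then $E[\rho_*^4;\rho_*\le r/\delta]$ is bounded. Since $r/\delta\asymp\delta^{-1/(d+1)}$, the remaining event has probability $O(\delta^6)$, and on it $R\le4C(0)$.

Finally, the probability that no location lies within distance $\delta$ of $x$ tends to a positive limit depending only on $d$. Part 3 follows from Lemma 3.1(2). □

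**Remark 1:** Since $\Psi(\delta)\ge\delta^4\Psi(1)$, the term $\delta^5C(0)$ is negligible for a nonconstant process. Thus, for every isotropic covariance, $\hat H_{\kappa_0}$ is asymptotically within a fixed factor of kriging constrained to nonnegative weights. By part 1, windows as close to round as we please already give this order in probability.

### 3.3. Fewer than $d$ parameters

The matrices of Theorem 3.4 form a family with $d$ parameters. That number cannot be reduced, even if the covariance is known.

**Theorem 3.5:** *Assume H1–H3 and H5, with $d\ge3$. Let $R_n^*$ be the infimum of $R(H)$ over a family with $p<d$ parameters. Then*
$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}P\big(R_n^*\le\varepsilon n^{-2\beta/(2\beta+d-2)}\big)=0,\qquad E\,R_n^*\asymp n^{-2\beta/(2\beta+d-2)}.$$
*This order is already attained by a deterministic bandwidth.*

**Proof:** Put $h_n=n^{-1/(2\beta+d-2)}$. Lemma 3.3(1) gives the upper bound. For the lower bound we use two facts, proved in Appendix A.3 for all $d\ge2$ and $p<d$. For every $\rho$,
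$$\inf_{h\le\rho,\ \theta}|b_\Pi(hB(\theta))|>0\quad\text{a.s.}\tag{6}$$
For all integers $j\ge0$ and all $t>0$,
$$P_0\Big(\inf_{2^j\le h\le2^{j+1},\ \theta}|b_\Pi(hB(\theta))|\le t\,2^{j(1-d/2)}\Big)\le A(t^{1/2}+2^{-j/8}).\tag{7}$$

Fix $\varepsilon\in(0,1)$. By Lemma 3.3(2), with probability tending to one, all $h\ge\varepsilon h_n$ give $R\ge c(\varepsilon h_n)^{2\beta}$. By Lemma 3.1(3), the same bound holds for $h\le\varepsilon h_n$ unless
$$|b|\le A(\varepsilon h_n)^\beta=\eta\,\delta\rho^{1-d/2},\qquad\text{where }\rho=\varepsilon h_n/\delta,\quad\eta=Af(x)^{1/2}\varepsilon^{\beta-1+d/2}.$$
For any $j_0$ and large $n$, the $P_0$-probability that this happens for some $h\le\varepsilon h_n$ and some $\theta$ is at most
$$P_0\Big(\inf_{h\le2^{j_0},\,\theta}|b_\Pi|\le\eta\Big)+A\sum_{j_0\le j\le\log_2\rho}\Big\{\eta^{1/2}(2^j/\rho)^{(d-2)/4}+2^{-j/8}\Big\}.$$
As $d\ge3$, the sum is $O(\eta^{1/2}+2^{-j_0/8})$, uniformly in $n$. By (6), the bound tends to zero if we let $\varepsilon\to0$ and then $j_0\to\infty$. Since $nh_n^{d+2}\le1$, Lemma 3.2 transfers this conclusion to the sample. □

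### 3.4. A single bandwidth in the plane

For $d=2$ the last sum is no longer geometric, and all scales contribute equally. In this subsection $R_n^*=\inf_{h>0}R(hI)$. Under H5, set
$$J_1=\pi\int_0^1t\{k(t)+tk'(t)\}^2dt,\qquad\lambda=\Big(\frac{J_1}{\pi J_0^2}\Big)^{1/2}.$$

**Theorem 3.6:** *Assume H1–H3 and H5, with $d=2$, and let $\mathcal E$ be a standard exponential variable. Then*
$$nf(x)(\log n)^2R_n^*\ \longrightarrow\ \frac{\gamma\beta^2}{(\beta-1)^2\lambda^2}\,\mathcal E^2\tag{8}$$
*in distribution, and the expectations converge. The same holds for $R(\hat hI)$, where $\hat h$ minimizes $|b(hI)|$ over $h\le(n\log^3n)^{-1/(2\beta)}$.*

**Proof:** Let $m_L=\inf\{|b_\Pi(hI)|:\pi h^2\le e^L\}$. We prove in Appendix A.5 that, as $L\to\infty$,
$$Lm_L\to\mathcal E/\lambda\quad\text{in distribution},\tag{9}$$
$$P_0(Lm_L>z)\le e^{-cz}+AL^{-20},\qquad1\le z\le\sqrt L.\tag{10}$$
Define
$$h_-=(n\log^3n)^{-1/(2\beta)},\qquad h_+=(n\log n)^{-1/(2\beta)},\qquad L=\log(\pi h_-^2/\delta^2)\sim(1-1/\beta)\log n.$$
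Since $nh_+^4\to0$, Lemma 3.2 applies with $r=h_+$ and $\chi\to0$. We consider three ranges of $h$.

For $h\le h_-$, Lemma 3.1(3) gives $\sqrt R=\sqrt\gamma\,|b|+o(\delta/L)$ uniformly. By (9), both $R(\hat hI)$ and the infimum of $R$ over this range satisfy (8).

The range $[h_-,h_+]$, measured in units of $\delta$, meets $O(\log\log n)$ dyadic blocks, all with $j\ge c\log n$. By (7), with probability tending to one, $|b|\ge\delta(\log n)^{-1/4}$ throughout. This dominates $h_+^\beta$, so $R\ge c\delta^2(\log n)^{-1/2}$ there.

For $h\ge h_+$, Lemma 3.3(2) gives $R\ge c/(n\log n)$ with probability tending to one. The last two ranges therefore do not affect the limit, and (8) follows.

It remains to check that $Y_n=n(\log n)^2R(\hat hI)$, which dominates $n(\log n)^2R_n^*$, is uniformly integrable. By (3) and (10),
$$P(Y_n>A_1z^2)\le A(e^{-cz}+L^{-10}),\qquad1\le z\le\sqrt L,$$
for some $A_1$. Hence $\min(Y_n,A_1L)$ has bounded second moment. Also $\sqrt{R(\hat hI)}\le\sqrt{R(h_-I)}+Ah_-^\beta$, so Lemma 3.3(1) gives $EY_n^2\le AL^4$. By the Cauchy–Schwarz inequality, $E[Y_n;Y_n>A_1L]=O(L^{-3})$. □

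**Remark 2:** The Epanechnikov kernel has $J_0=1/(3\pi)$ and $\lambda^2=6$. For $\beta=2$ we obtain
$$E\,R_n^*\sim\frac{4\gamma}{3nf(x)\log^2n},$$
which is $4\pi/\log^2n$ times the error (4). For Gaussian $Z$, the conditional mean absolute error equals $\sqrt{2R/\pi}$. Thus $R_n^*$ is the error of the local selector of [8] in its ideal form: the true model, infinitely many replicas and an unrestricted search over $h$.

With the uniform kernel, choosing $h$ amounts to choosing how many nearest neighbours to average. This turns out to be asymptotically better than any kernel satisfying H5.

**Theorem 3.7:** *Assume H1–H3 and H6, with $d=2$. Then*
$$E\,R_n^*=n^{-1}\exp\Big\{-(1+o(1))\sqrt{8(1-1/\beta)\log n}\Big\}.$$

**Proof:** Define $m_L$ as before. Appendix A.6 shows that
$$P_0(m_L>e^{-u})\le\exp\{-(1+o(1))L/u\}\quad\text{uniformly for }\sqrt L/10\le u\le3\sqrt L,\tag{11}$$
and that, for fixed $\eta\in(0,1)$ and $u=(1+\eta)\sqrt{L/2}$,
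$$P_0(m_L>ce^{-u})\ge\exp\{-(1+o(1))\sqrt{2L}\}.\tag{12}$$

For the upper bound, let $h_1^{2\beta}=n^{-1}\exp(-\log^{2/3}n)$ and $L=\log(\pi h_1^2/\delta^2)\sim(1-1/\beta)\log n$. Put $m=\delta^{-1}\inf_{h\le h_1}|b(hI)|$. By Lemma 3.1(3), $nR_n^*\le A(m^2+nh_1^{2\beta})$. Lemma 3.2 gives $P\le2P_0+\chi^2$ with $\chi^2\le A\exp(-\log^{2/3}n)$, so (11) also holds for $m$. We split $E[nR_n^*]$ according to the value of $m$.

* The event $m\le e^{-2\sqrt L}$ contributes $O(e^{-4\sqrt L})$.
* The event $m>e^{-\sqrt L/10}$ contributes $O(e^{-4\sqrt L})$, by (11), Lemma 3.3(1) and the Cauchy–Schwarz inequality.
* The rest is covered by $O(\sqrt L)$ events $e^{-u}<m\le e^{1-u}$. Each contributes at most $A\exp\{-2u-(1+o(1))L/u\}$.

Since $2u+L/u\ge\sqrt{8L}$, the upper bound follows.

For the lower bound, take $L=(1-1/\beta)\log n$, $u$ as in (12), and $h_0^{2\beta}=e^{-2u}/(n\log n)$. For large $n$ we have $\pi h_0^2/\delta^2\le e^L$. So the event
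$$\mathcal S=\Big\{\inf_{h\le h_0}|b(hI)|>c\,\delta e^{-u}\Big\}$$
has $P_0$-probability at least the right side of (12). In Lemma 3.2 with $r=h_0$, we have $\chi^2\le e^{-2u}=o(P_0(\mathcal S))$. Hence $P(\mathcal S)\ge P_0(\mathcal S)/2$.

On $\mathcal S$, apart from an event of probability $A\exp(-n^c)$, Lemmas 3.1(3) and 3.3(2) give $R_n^*\ge ch_0^{2\beta}$. Therefore $nE\,R_n^*\ge\exp\{-(2+\eta+o(1))\sqrt{2L}\}$. Now let $\eta\to0$. □

## 4. Comparison of results

We first compare the selector of Section 3.2 with unconstrained kriging.

**Corollary 4.1:** *Assume H1, H3 and H4, and let $\kappa\ge\kappa_0$. Suppose that $F$ has a density bounded above and below by positive multiples of $(1+|\omega|)^{-2\nu-d}$, with $0<\nu<2$. Then $\hat Z(x;\hat H_\kappa)$ has mean-squared error of exact order $n^{-2\nu/d}$, and so do simple and ordinary kriging with the true covariance.*

**Proof:** Here $\Psi(r)\asymp r^{2\nu}$. Theorem 3.4 gives the upper bound for the kernel predictor, and hence for kriging.

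For the lower bound, take a smooth function $\zeta(y)=\int e^{i\omega\cdot y}\hat\zeta(\omega)d\omega$, supported in the unit ball, with $\zeta(0)=1$. With probability bounded away from zero, no location lies within distance $\delta$ of $x$. On that event, for any real weights,
$$1=\int\Big(1-\sum_jw_je^{i\omega\cdot(X_j-x)}\Big)\delta^d\hat\zeta(\delta\omega)\,d\omega.$$
We have $\int\delta^{2d}|\hat\zeta(\delta\omega)|^2(1+|\omega|)^{2\nu+d}d\omega\le A\delta^{-2\nu}$. By the Cauchy–Schwarz inequality, the integral in (2) is at least $c\delta^{2\nu}$. □

For Matérn processes with $1<\nu<2$, Theorems 3.5–3.7 show that a single bandwidth loses a power of $n$ relative to kriging. Table 1 collects the orders for twice differentiable processes.

**Table 1.** Order of the mean-squared prediction error under H1–H3 with $\beta=2$. The kernel satisfies H5 unless stated otherwise.

| Choice of weights | $d=2$ | $d\ge3$ |
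|---|---|---|
| Deterministic bandwidth, as in (4) and Theorem 3.5 | $n^{-1}$ | $n^{-4/(d+2)}$ |
| Best single bandwidth, given the locations | $n^{-1}\log^{-2}n$ | $n^{-4/(d+2)}$ |
| The same, with the uniform kernel | $n^{-1}e^{-(2+o(1))\sqrt{\log n}}$ | not studied |
| One bandwidth per coordinate, $\hat H_{\kappa_0}$ | $n^{-2}$ | $n^{-4/d}$ |
| Best nonnegative weights | $n^{-2}$ | $n^{-4/d}$ |

These results are asymptotic and concern exact observations. We have not computed $\kappa_0$ or studied algorithms for solving $b(H)=0$. The exponential covariance simulated in [8] is covered by Theorem 3.4 and Corollary 4.1, but it does not satisfy H2. The lower bounds do not cover bandwidths that depend on the observed values.

## Appendix A. Weighted centroids of a Poisson process

This appendix proves (5)–(7) and (9)–(12).

### A.1. A maximal inequality

Write $\|\xi\|_*=\inf\{s>0:Ee^{|\xi|/s}\le2\}$. Let $Q$ have volume at most $N$, with $N\ge1$. Let $\psi_z:Q\to\mathbb R^d$ be indexed by a fixed cube or ball of finite dimension, with
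$$\int_Q\psi_z=0,\qquad|\psi_z|\le1,\qquad|\psi_z-\psi_{z'}|\le|z-z'|.$$
For a real function $\psi$ with $\int_Q\psi=0$ and $|\psi|\le1$, the Poisson Laplace functional gives $E\exp\{\pm N^{-1/2}\sum_{\Pi\cap Q}\psi\}\le e$. Hence the increments of $z\mapsto N^{-1/2}\sum_{\Pi\cap Q}\psi_z$ have $\|\cdot\|_*$-norm at most $A|z-z'|$.

The chaining theorem [16, Theorem 2.2.4] bounds the oscillations of such a process by the integral of the logarithm of the covering numbers of the index set. That integral is finite here. These processes are therefore tight in the uniform norm, and
$$\Big\|\sup_z\Big|\sum_{y\in\Pi\cap Q}\psi_z(y)\Big|\Big\|_*\le A\sqrt N.\tag{A1}$$

### A.2. Existence of balanced bandwidths

We prove (5) by showing that one trial succeeds with positive probability, and then making many nearly independent trials. The first step is in the spirit of the barrier argument of [10].

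*A stable zero.* Put $\tilde K(u)=K(2u)$, $e^\theta=\mathrm{diag}(e^{\theta_1},\dots,e^{\theta_d})$ and $\psi_\theta(u)=\tilde K(e^{-\theta}u)u$.

The $d+d^2$ functions $u_i\tilde K$ and $u_iu_j\partial_j\tilde K$ are linearly independent. Indeed, by parity, a relation among them splits into relations $a_0\tilde K+\sum_ja_ju_j\partial_j\tilde K=0$ a.e. Such a relation gives $\tilde K(e^{ta}u)=e^{-a_0t}\tilde K(u)$ for all $t$ and $u$, where $a=(a_1,\dots,a_d)$. Taking $u=0$ gives $a_0=0$. If some $a_j\ne0$, then $\tilde K$ equals $\tilde K(0)>0$ along the $j$th axis, which contradicts compact support.

We can therefore choose $v\in L^2$ so that $g(\theta)=\int\psi_\theta v$ has $g(0)=0$ and derivative $I$ at $0$. Let $\Theta=\{|\theta|\le\theta_0\}$, where $\theta_0\le\log2$ is sufficiently small. After multiplying $v$ by a constant, $\theta\cdot g(\theta)\ge|\theta|$ on $\partial\Theta$. Write $\|\cdot\|$ for the uniform norm on $\Theta$. By Brouwer's theorem, every continuous $M$ with $\|M-g\|<1$ has a zero in $\Theta$.

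*One trial.* Let $q$ be large. For $m\in\{0,1,\dots\}^d$, put $H_m=\mathrm{diag}(q^{m_1},\dots,q^{m_d})$, $N_m=\det H_m$ and
$$M_m(\theta)=N_m^{-1/2}\sum_{y\in\Pi}\psi_\theta(H_m^{-1}y).$$
If $M_m(\theta)=0$ and $H_me^\theta/2$ is admissible, then this matrix is balanced.

The law of $M_m$ depends only on $N_m$. By the central limit theorem and A.1, it converges in $C(\Theta,\mathbb R^d)$, as $N_m\to\infty$, to that of the white noise integral of $\psi_\theta$. The function $g$ lies in the Cameron–Martin space of this Gaussian limit, and hence in its support [3]. So there is $p_0>0$ such that $P_0(\|M_m-g\|<1/4)\ge2p_0$ whenever $N_m$ is large.

*Decoupling.* Let $I_0=[0,1]$ and $I_r=(q^{r-1},q^r]$ for $r\ge1$. The cells $Q_m=\{y:|y_j|\in I_{m_j}\text{ for all }j\}$ are disjoint and symmetric, and $|Q_m|\le2^dN_m$. Only the cells $Q_{m'}$ with $m'\le m$ coordinatewise contribute to $M_m$.

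Let $M_m^0$ be the contribution of $Q_m$, and let $\xi_{m,m'}$ be the uniform norm of the contribution of $Q_{m'}$. By (A1), $\|\xi_{m,m'}\|_*\le Aq^{-|m-m'|_1/2}$. Put $\xi_m=\sum_{m'\le m,\,m'\ne m}\xi_{m,m'}$. Then $\|M_m-M_m^0\|\le\xi_m$ and
$$\|\xi_m\|_*\le\epsilon_q:=A\{(1-q^{-1/2})^{-d}-1\},$$
which tends to zero as $q\to\infty$.

Let $\mathcal S_m$ be the event that $\|M_m^0-g\|<1/2$ and that $Q_m$ contains a point making $H_me^\theta/2$ admissible for all $\theta\in\Theta$. These events are independent. Fix $q$ so large that $\epsilon_q\le p_0/8$ and $P_0(\mathcal S_m)\ge p_0$ whenever all $m_j\ge1$. If $\mathcal S_m$ occurs and $\xi_m<1/2$, trial $m$ produces a balanced matrix.

*Many trials.* Let $\mathcal T$ be a finite set of indices with all $m_j\ge1$. Group the terms of $\sum_{m\in\mathcal T}\xi_m$ according to $m'$. This gives independent variables whose $\|\cdot\|_*$-norms are each at most $\epsilon_q\le1$ and sum to at most $\epsilon_q|\mathcal T|$. By Jensen's inequality, $Ee^\xi\le2^{\|\xi\|_*}$ when $\|\xi\|_*\le1$. Thus
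$$E\exp\sum_{m\in\mathcal T}\xi_m\le2^{\epsilon_q|\mathcal T|}.$$
If all trials fail, then either fewer than $p_0|\mathcal T|/2$ of the events $\mathcal S_m$ occur, or $\sum\xi_m\ge p_0|\mathcal T|/4$. By the Chernoff and Markov inequalities, this has probability at most $2\exp(-p_0|\mathcal T|/8)$.

For an integer $s\ge0$, take
$$\mathcal T=\{m:1\le m_1\le\log_q\rho-s,\ \ m_1\le m_j\le m_1+s\text{ for }j\ge2\}.$$
All the matrices involved have norm at most $\rho$ and axis ratio at most $e^{2\theta_0}q^s$. We obtain (5) with
$$\kappa=e^{2\theta_0}q^s,\qquad\alpha=\frac{p_0(s+1)^{d-1}}{8\log q}.$$
Taking $s=0$ and $\theta_0$ small covers every $\kappa>1$. Fixing $\theta_0$ and increasing $s$ makes $\alpha$ arbitrarily large, because $d\ge2$. □

### A.3. Families with fewer than $d$ parameters

**Proof of (6):** Let $\mathcal R$ consist of $1$ and the critical points of $r\mapsto rk(r^2)$ in $[0,1]$. By H5, this set is finite, and $\varphi$ is a local diffeomorphism wherever $|u|\in[0,1)\setminus\mathcal R$.

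Almost surely, the admissible values of $h$ are bounded away from zero, and any $d$ points of $\Pi$ are linearly independent. A vanishing convex combination of points therefore involves at least $d+1$ of them.

Suppose that the infimum in (6) is zero, and pass to a limit $H$ of the matrices and a limit of the weights. If $H$ is not admissible, the limiting weights are carried by points with $|H^{-1}y|=1$. If it is admissible, it is balanced. Hence one of the following holds:

(i) at least $d+1$ points satisfy $|H^{-1}y|\in\mathcal R$;

(ii) $\sum_\Pi\varphi(H^{-1}y)=0$, and some point satisfies $|H^{-1}y|\in[0,1)\setminus\mathcal R$.

It suffices to exclude both for $h$ in a compact subinterval of $(0,\rho]$. Take an $\varepsilon$-net of the parameters, of size $O(\varepsilon^{-p})$.

In case (i), for some matrix of the net, $d+1$ points lie in a set of volume $O(\varepsilon)$. This has probability $O(\varepsilon^{d+1-p})$.

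In case (ii), we may fix $\eta>0$ and assume that the distance from $|H^{-1}y|$ to $\mathcal R$ is at least $2\eta$. Let $U_\eta=\{u:|u|\le1,\ \mathrm{dist}(|u|,\mathcal R)\ge\eta\}$, and let $N$ count the points within distance $\rho$ of $0$. For some $H'$ in the net, a point has $H'^{-1}y\in U_\eta$ and $|\sum_\Pi\varphi(H'^{-1}y)|\le A\varepsilon N$. By compactness, the preimage under $\varphi$ of any ball of radius $t$ meets $U_\eta$ in volume at most $A_\eta t^d$. Integrating over the distinguished point by Mecke's formula, the probability for a given $H'$ is at most $A_\eta\varepsilon^dE(N+1)^d$. The total is $O(\varepsilon^{d-p})$.

Letting $\varepsilon\to0$ excludes both cases. □

**Proof of (7):** We may assume $t\le1$. Write $z=(2^{-j}h,\theta)$, which ranges over a unit cube of dimension $p$, and put $M(z)=2^{-jd/2}\sum_\Pi\varphi(H^{-1}y)$. Outside an event of probability $A2^{-jd}$, there are at most $A2^{jd}$ points within distance $2^{j+1}$ of $0$. In that case $|b_\Pi(H)|\ge c\,2^{j(1-d/2)}|M(z)|$ for all admissible $H$ in the block.

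Splitting $\Pi$ into $2^{jd}$ independent processes expresses $M(z)$ as a normalized sum of that many i.i.d. centred vectors. They have bounded third moments and uniformly nondegenerate covariance. For a sum of $N$ such vectors, the error of the normal approximation on convex sets is $O(N^{-1/2})$ [2]. Thus
$$P_0(|M(z)|\le s)\le A(s^d+2^{-jd/2}).$$
Divide the cube into $O(t^{-p})$ cubes of side at most $t$. By (A1), the oscillation of $M$ on each has $\|\cdot\|_*$-norm at most $At$. It therefore exceeds $t^{1-1/(2d)}$ with probability $O(t^d)$. Consequently
$$P_0\big(\inf_z|M(z)|\le t\big)\le At^{-p}\big(t^{d-1/2}+2^{-jd/2}\big).$$
Apply this with $\max(t,2^{-j/4})$ in place of $t$, and use $p\le d-1$. □

### A.4. Gaussian approximation in the plane

Let $d=2$ and assume H5 or H6, with $k=1/\pi$ in the latter case. Write the points of $\Pi$ as $\sqrt{T_i/\pi}\,V_i$. Then the $T_i$ form a Poisson process of unit rate, and the $V_i$ are independent and uniform on the circle. With $S(t)=\sum_{T_i\le t}V_i$ and $t=\pi h^2$,
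$$b_\Pi(hI)=\frac{\pi^{-1/2}\int_0^tk(v/t)\sqrt v\,dS(v)}{\sum_{T_i\le t}k(T_i/t)}.$$

The unit increments of $S$ are i.i.d. and centred, with covariance $I/2$ and finite exponential moments. For such vectors and each $N$, Zaitsev's theorem [20] provides a standard planar Brownian motion $W$ with
$$P\Big(\max_{j\le N}|S(j)-W(j)/\sqrt2|>A\log N+z\Big)\le Ae^{-cz}.$$
Take $N=\lceil e^L\rceil$, and use Poisson and Gaussian tail bounds together with a union bound over unit intervals. With probability $1-O(e^{-L})$, for all $t\le e^L$,
$$|S(t)-W(t)/\sqrt2|\le AL,\qquad|\#\{T_i\le t\}-t|+|W(t)|\le AL\sqrt{\max(t,1)}.$$

Define
$$G(s)=\sqrt{\pi/2}\;e^{-s}\int_0^{e^s}k(ve^{-s})\sqrt v\,dW(v)=\int_{-\infty}^sa(s-v)\,d\tilde W(v).$$
Here $\tilde W$ is a two-sided planar Brownian motion and $a(w)=\sqrt{\pi/2}\,e^{-w}k(e^{-w})$ for $w\ge0$. The process $G$ is stationary, with independent coordinates of variance $\sigma^2=J_0/2$.

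The function $v\mapsto k(v/t)\sqrt v\,1_{\{v\le t\}}$ has total variation $O(\sqrt t)$, and $\int_0^1k=1/\pi$. Integrating by parts in the numerator and the denominator, we find that with probability $1-O(e^{-L})$,
$$|b_\Pi(hI)-G(s)|\le AL^2e^{-s/2}\qquad\text{whenever }\pi h^2=e^s,\ \ 20\log L\le s\le L.\tag{A2}$$

### A.5. Continuous kernels

Low minima of $\chi^2$ processes are a classical subject (e.g. [1]). We need a uniform estimate, and we prove it by the linearization used for random polynomials in [18].

Under H5 we have $a(0)=0$, so $G$ has derivative $G'(s)=\int_{-\infty}^sa'(s-v)d\tilde W(v)$. This vector is independent of $G(s)$, and its coordinates have variance $J_1/2$. Hence
$$\frac{2E|G'(0)|}{2\pi\sigma^2}=\lambda.$$
We claim that, as $\varepsilon\to0$, uniformly for $1\le\ell\le\log^4(1/\varepsilon)$,
$$P\Big(\min_{[0,\ell]}|G|\le\varepsilon\Big)=(1+o(1))\lambda\varepsilon\ell.\tag{A3}$$

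**Proof of (A3):** Put $\Lambda=\log(1/\varepsilon)$, $\Delta=\varepsilon^{3/4}$ and $s_i=i\Delta$. Let $\Omega$ be the event that
$$|G'(s)-G'(s')|\le\Lambda|s-s'|^{2/5}\qquad\text{for all }s,s'\in[0,\ell+1]\text{ with }|s-s'|\le1.$$
The increments of $G'$ have variance $O(|s-s'|)$. By Kolmogorov's criterion and Fernique's theorem [3], its Hölder constant on a bounded interval has a Gaussian tail. So $P(\Omega^c)=o(\varepsilon^{10})$. On $\Omega$, for $0\le v\le\Delta$,
$$|G(s_i+v)-G(s_i)-vG'(s_i)|\le\Lambda\Delta^{7/5}=o(\varepsilon).$$
Set $\varepsilon_\pm=\varepsilon\pm\Lambda\Delta^{7/5}$.

If $G$ enters the disc of radius $\varepsilon$ on $\Omega$, one of these tangent segments comes within $\varepsilon_+$ of the origin. Given $G'(s_i)$, this confines $G(s_i)$ to a set of area $2\varepsilon_+\Delta|G'(s_i)|+\pi\varepsilon_+^2$. The density of $G(s_i)$ is at most $1/(2\pi\sigma^2)$. Summing over $i$ gives the upper bound.

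For the lower bound, fix $\eta\in(0,1)$. For $0\le i<\lfloor\ell/\Delta\rfloor$, let $\mathcal S_i$ be the event
$$\eta\le|G'(s_i)|\le1/\eta,\qquad\min_{0\le v\le(1-\eta)\Delta}|G(s_i)+vG'(s_i)|\le\varepsilon_-.$$
The same area calculation gives $P(\mathcal S_i)=(\lambda_\eta+o(1))\varepsilon\Delta$, where $\lambda_\eta\to\lambda$ as $\eta\to0$. On $\Omega$, each $\mathcal S_i$ forces a visit to the disc. Consider two indices $i<j$.

If $s_j-s_i\le\Lambda^{-3}$, then on $\Omega$ the velocity stays within $\eta/2$ of $G'(s_i)$ up to time $s_j+\Delta$. The two visits would be at least $\eta\Delta$ apart in time, and hence at least $\eta^2\Delta/2>2\varepsilon$ apart in space. So $\mathcal S_i\cap\mathcal S_j\cap\Omega$ is empty.

If $s_j-s_i>\Lambda^{-3}$, condition on the increments of $\tilde W$ up to $s_i$. Each coordinate of $G(s_j)$ has conditional variance at least $\int_0^{\Lambda^{-3}}a^2\ge\Lambda^{-A}$, since $a$ is analytic and not identically zero. Also $\mathcal S_j$ implies $|G(s_j)|\le2\Delta/\eta$. Hence $P(\mathcal S_j\mid\mathcal S_i)\le A_\eta\Delta^2\Lambda^A$, and the sum of these bounds over $j$ tends to zero.

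Bonferroni's inequality for the events $\mathcal S_i\cap\Omega$, followed by $\eta\to0$, proves (A3). □

**Proof of (9) and (10):** Let $\bar G(s)$ be the integral defining $G(s)$, restricted to $s-\log^2L\le v\le s$. Integration by parts gives $E\sup_{[0,L]}|G-\bar G|\le AL\exp(-\log^2L)$. So this supremum is at most $L^{-2}$ with probability $1-O(L^{-20})$.

Divide $[L^{1/4},L]$ into blocks of length $\log^3L$, separated by gaps of length $\log^2L$, and add any remainder to the last gap. The restrictions of $\bar G$ to the blocks are independent and identically distributed. By (A3), the probability that $|G|>z/L$ on all blocks is
$$\exp\{-(1+o(1))\lambda z\}+O(L^{-20}),$$
uniformly for $z_0\le z\le\sqrt L$, for each fixed $z_0>0$. The error in (A2) is $o(L^{-2})$ for $s\ge L^{1/4}$, so (10) follows.

Now fix $z$. The gaps have total length $o(L)$, so by (A3) the probability that $|G|\le2z/L$ somewhere in a gap tends to zero. By (7), the probability that $|b_\Pi|\le z/L$ for some $h$ with $\log(\pi h^2)\le L^{1/4}$ is at most
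$$P_0\Big(\inf_{h\le2^{j_0}}|b_\Pi|\le z/L\Big)+AL^{1/4}(z/L)^{1/2}+A2^{-j_0/8}.$$
By (6), this vanishes as $L\to\infty$ and then $j_0\to\infty$. Hence $P_0(Lm_L>z)\to e^{-\lambda z}$, which is (9). □

### A.6. The uniform kernel

Under H6, $U=\sqrt{4\pi}\,G$ is the stationary planar Ornstein–Uhlenbeck process with generator $\mathcal L=\nabla^2-y\cdot\nabla$. The estimates below are analogues of Spitzer's logarithmic law for planar Brownian motion [13]. They use the function $\phi(y)=u+\log|y|$, which vanishes on the circle $|y|=e^{-u}$ and satisfies $\mathcal L\phi=-1$.

**Proof of (11):** Fix $\eta>0$ and put $D=1+(1+\eta)u$. On the annulus $e^{-u}\le|y|\le e^{\eta u}$ we have $1\le1+\phi\le D$. So $e^{s/D}\{1+\phi(U(s))\}$ is a supermartingale until $U$ leaves the annulus. The probability of remaining there for a time $\ell$ is therefore at most $De^{-\ell/D}$.

The probability that $|U|$ reaches $e^{\eta u}$ during $[0,L]$ is at most $AL\exp(-ce^{2\eta u})$. On the event (A2), $m_L>e^{-u}$ implies $|U|>e^{-u}$ throughout $[L^{3/4},L]$. As $\eta$ is arbitrary, (11) follows. □

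**Proof of (12):** We first show that, for every sufficiently large $u$, every $\ell\le u^3$ and every starting point with $|U(0)|\ge e^{1-u}$,
$$P\big(|U|>e^{-u}\text{ on }[0,\ell]\big)\ge u^{-3}\exp\{-(1+\eta)\ell/u\}.\tag{A4}$$
Since $|U|$ is a one-dimensional diffusion, we may assume $|U(0)|=e^{1-u}$. With $\vartheta=1+\eta/2$,
$$\mathcal L\phi^\vartheta=\vartheta\phi^{\vartheta-2}\{(\vartheta-1)|y|^{-2}-\phi\}.$$
This is nonnegative for $e^{-u}<|y|\le1/u$. For $|y|\ge1/u$ it is at least $-\mu\phi^\vartheta$, where $\mu=\vartheta/(u-\log u)$. Hence $e^{\mu s}\phi(U(s))^\vartheta$, stopped when $\phi$ vanishes, is a submartingale that starts at $1$.

Denote the probability in (A4) by $P_\ell$. Separating the event $|U(\ell)|>e^u$, we obtain
$$e^{-\mu\ell}\le(2u)^\vartheta P_\ell+\exp(-e^u),$$
and (A4) follows.

Now let $u=(1+\eta)\sqrt{L/2}$. Put $s_i=2^i\cdot20\log L$, and let $i_*$ be the first index with $s_{i_*}\ge3u$. Consider the event that

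* $|U(s_0)|\ge1$;
* $|U|>e^{-s_i/3}$ on $[s_i,s_{i+1}]$ for each $i<i_*$;
* $|U|>e^{-u-1}$ on $[s_{i_*},L]$.

Consecutive thresholds decrease by a factor of at least $e$, so the Markov property and (A4) apply at each stage. Each of the $O(\log L)$ early stages has conditional probability at least $L^{-2}$. The whole event thus has probability at least $\exp\{-\sqrt{2L}-O(\log^2L)\}$.

The error in (A2) is $o(e^{-s/3})$, uniformly for $s\ge s_0$. So when this event and (A2) both hold, $|b_\Pi|>ce^{-u}$ for $L^{20}\le\pi h^2\le e^L$.

For smaller $h$, outside an event of probability $O(e^{-L})$, $b_\Pi$ is the mean of the $j$ nearest points for some $j\le2L^{20}$. Given the first $j-1$ points, the $j$th has density at most $1$. The probability that any of these means has modulus at most $e^{-u}$ is therefore at most $\sum_j\pi j^2e^{-2u}\le AL^{60}e^{-2u}$. Since $2u=(1+\eta)\sqrt{2L}$, all the exceptional probabilities are negligible beside that of the event above. This proves (12). □
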